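# Local Recovery of Deep Neural Networks at Overparameterization: The Sample Cost of Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of local linear recovery predicts that a deep neural network (DNN) of any width can recover a narrower network from as many samples as the latter has parameters. This prediction concerns a linearized model. For tanh networks of arbitrary depth, we determine how many generic samples gradient training needs in order to recover the target from every initialization near some exact representation of it. Suppose the target has $L$ layers of width $k$, put $N=Lk$, and let the trained network have width $m$. As $k$, $L$ and $m/k$ grow, the necessary and sufficient sample size is $(1+o(1))(N\mu-\mu^2/2)$, where $\mu=\min\{m,N\}$. It first increases with the width and then saturates at about $L/2$ times the optimistic sample size. For every target, with arbitrary weights and layer sizes, we prove a guarantee independent of the trained width, together with a lower bound. Near solutions that duplicate every neuron of the target, the sample size saturates only at a level exponential in the depth.

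**Keywords:** deep learning theory, recovery at overparameterization, local recovery guarantee, optimistic sample size, condensation.

## 1. Introduction

How many samples does a regression model need to reproduce a target function exactly? A linear model needs one for each independent parameter, while DNNs often succeed with far fewer. Zhang et al. (2024) studied this difference through *local linear recovery* (LLR), in which the network is replaced by its tangent space at the most favorable parameter representing the target. They proved that the resulting *optimistic sample size* is at most the parameter count of any narrower network expressing the target. In this sense, width is free. They asked whether DNNs admit stronger recovery guarantees at overparameterization, and how training can approach the optimistic sample size.

We study these questions for *local recovery*, where nothing is linearized: gradient training must converge to the target from every initialization near some parameter representing it. Any guarantee that holds for all initializations implies local recovery. Consider a tanh target with $L$ layers and $k$ neurons in each input or hidden layer, and put $N=Lk$. Its optimistic sample size is about $Nk$. We prove that local recovery by a network of width $m$ occurs at

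$$
n=(1+o(1))\Big(N\mu-\frac{\mu^2}{2}\Big),\qquad \mu=\min\{m,N\}, \tag{1}
$$

as $k,L,m/k\to\infty$. Above this size it holds for almost every dataset. Below it, for almost every dataset, it fails at every parameter representing the target.

The reason is visible in the five-parameter target $a_1\sigma(v_1\sigma(wx))+a_2\sigma(v_2\sigma(wx))$. Duplicate its first neuron and divide the outgoing vector $(v_1,v_2)$ between the copies. If the two shares are parallel, the tangent space still has dimension five. Otherwise, to first order, each upper neuron has its own copy of $w$, and the dimension is six. An arbitrarily small change of the shares leads from the first case to the second without changing the function, so a guarantee on a neighborhood must pay for the sixth direction. In a deep network, such directions accumulate from layer to layer.

The paper has three main results.

(i) Every nonconstant function expressible by a deep tanh network has a local recovery guarantee with a sample size independent of the trained width. For wide networks without biases, the threshold is the optimistic sample size plus an explicit count of skip connections, up to an additive error of at most $\sum_l k_l(k_l+1)/2$, where $k_l$ are the target's layer sizes (Theorem 3).

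(ii) For targets of constant width, the threshold obeys (1). The same expression is correct up to absolute constants for all $k,L\ge2$ and $m\ge k$ (Theorem 4).

(iii) We estimate the threshold near every solution obtained by splitting neurons with positive ratios. All these solutions attain the optimistic sample size for LLR, yet local recovery near them can require $k^L$ samples (Theorem 2).

## 2. Related works

The optimistic estimate was proposed by Y. Zhang et al. (2023) and developed into LLR theory by Zhang et al. (2024). Our notion of local recovery is the pointwise form of the *separation* of global minima introduced by L. Zhang, Y. Zhang and Luo (2023), who established it at overparameterization for two-layer networks. Zhao et al. (2024) observed a gap between the optimistic and separation sample sizes for single-neuron targets. For two-layer quadratic networks, positive semidefiniteness leads to recovery thresholds that stop growing with the width (Sarao Mannelli et al., 2020; Martin et al., 2026). The accumulation of tangent directions behind (1) does not occur in two-layer networks with scalar output.

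For deep tanh networks, identifiability is due to Fefferman (1994) and Vlačić and Bölcskei (2021). L. Zhang (2024) studied the linear independence of deep neurons. The closest recovery result is that of Grohs and Trödler (2026). They show that the parameter derivatives are independent exactly when the network has no redundant neuron, and they deduce local convergence from $2M+1$ generic samples for a network with $M$ parameters. In our setting, every representation of a narrower target has redundant neurons, and the sample size stays bounded as $M\to\infty$. Our independence proposition combines the pole arguments used in the identifiability literature with a theorem of Ax (1971).

Neuron splitting underlies the Embedding Principle (Zhang et al., 2021) and the description of global minima by Şimşek et al. (2021). The Hessian at a split neuron was computed by Fukumizu and Amari (2000), and for deep networks by Petzka and Sminchisescu (2021), in order to classify critical points of nonzero loss. We use the same expansion at zero loss, with a dual vector in place of the residual.

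## 3. Theory of local recovery

### 3.1 Assumptions and definitions

**Assumption.**
(i) The model $f_\theta(x)\in\mathbb R$ is real analytic in $(x,\theta)\in\mathbb R^d\times\mathbb R^M$.
(ii) The target set $\mathcal M=\{\theta: f_\theta=f^*\}$ is nonempty.
(iii) Given inputs $X=[x_1,\dots,x_n]$, the training loss is $R=\frac12\|F\|^2$, where
$$F(\theta)=\big(f_\theta(x_s)-f^*(x_s)\big)_{s=1}^n .$$

A zero of $F$ is called an *interpolant*. The term "a.e. $X$" refers to Lebesgue measure on $\mathbb R^{d\times n}$. The *tangent space* at $\theta$ is $T_\theta=\operatorname{span}\{\partial_{\theta_i}f_\theta\}_{i=1}^M$, and the *model rank* is $\operatorname{rank}(\theta)=\dim T_\theta$.

We use two results of Zhang et al. (2024, Section 3). The first is that the optimistic sample size equals $O(f^*)=\min_{\theta\in\mathcal M}\operatorname{rank}(\theta)$. The second is the following.

**Lemma 1 (generic sampling).** *Let $E$ be a finite-dimensional space of analytic functions on $\mathbb R^d$. For a.e. $X$, the evaluation map $E\to\mathbb R^n$ has rank $\min\{n,\dim E\}$.*

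**Definition 1 (local recovery).** Given $X$, a point $\theta'\in\mathcal M$ is a *local recovery point* if all interpolants in some neighborhood of $\theta'$ belong to $\mathcal M$. The target has a *local recovery guarantee* from $X$ if such a point exists.

The next proposition expresses this definition in terms of training. Its proof is the standard Łojasiewicz argument (see Absil et al., 2005).

**Proposition 1 (training near the target set).** *Let $\theta'\in\mathcal M$.*

*(i) If $\theta'$ is a local recovery point, then gradient flow converges to a point of $\mathcal M$ from every initialization near $\theta'$. So does gradient descent with any sufficiently small constant step.*

*(ii) Otherwise, every neighborhood of $\theta'$ contains a nonempty open set from which gradient flow converges to an interpolant outside $\mathcal M$.*

*Proof.* We claim that, for any interpolant $\theta''$ and any neighborhood $U$ of it, training started close enough to $\theta''$ converges to an interpolant in $U$. Part (i) is the case $\theta''=\theta'$. For (ii), take $\theta''\notin\mathcal M$ close to $\theta'$, and take $U$ disjoint from the closed set $\mathcal M$.

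By the Łojasiewicz gradient inequality, there are $c>0$, $\vartheta\in(0,1)$ and a closed ball in $U$, of radius $2\delta$ about $\theta''$, on which $\|\nabla R\|\ge cR^{\vartheta}$. Put $\Phi=R^{1-\vartheta}$. Along gradient flow in this ball, $-\dot\Phi\ge(1-\vartheta)c\|\dot\theta\|$ while $R>0$.

For gradient descent, let the step $\eta$ be at most the inverse Lipschitz constant of $\nabla R$ on the ball. A step taken within distance $\delta$ of $\theta''$ stays in the ball and lowers $R$ by at least $\frac\eta2\|\nabla R\|^2$. By concavity, it lowers $\Phi$ by at least $\frac12(1-\vartheta)c$ times its length.

In both cases, the path up to its first exit from the $\delta$-ball has length at most $2\Phi(\theta_0)/((1-\vartheta)c)$. If the initialization $\theta_0$ is close enough to $\theta''$, the path therefore never exits and has finite length. Its limit is a critical point, where $R=0$ by the gradient inequality. ∎

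**Definition 2 (local recovery sample sizes).** Let $n^-(f^*)$ be the least $n$ for which the inputs $X$ giving a local recovery guarantee do not form a null set. Let $n^+(f^*)$ be the least $n$ for which a.e. $X$ gives one.

Adding samples preserves local recovery. Hence, for inputs drawn from a density, the guarantee fails almost surely when $n<n^-$ and holds almost surely when $n\ge n^+$.

### 3.2 General local recovery theory

LLR depends on the model rank at a single point. Local recovery also depends on the rank at nearby points of the target set.

**Theorem 1 (necessary condition).** *For a.e. $X\in\mathbb R^{d\times n}$, no local recovery point lies in the closure of $\{\theta\in\mathcal M:\operatorname{rank}(\theta)>n\}$. In particular, if points of rank at least $r$ are dense in $\mathcal M$, then $n^-(f^*)\ge r$.*

*Proof.* Fix a countable dense subset $\mathcal D$ of $\{\theta\in\mathcal M:\operatorname{rank}(\theta)>n\}$. By Lemma 1, for a.e. $X$ the differential $DF(\theta)$ is onto at every $\theta\in\mathcal D$. Near such a point, the interpolants form a manifold of dimension $M-n$. If this manifold were locally contained in $\mathcal M$, the map $v\mapsto Df_\theta[v]$ would vanish on its tangent space, giving $\operatorname{rank}(\theta)\le n$. Thus $\mathcal D$ contains no local recovery point. Local recovery points form a relatively open subset of $\mathcal M$, so the closure of $\mathcal D$ contains none either. ∎

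It follows that $n^-(f^*)\ge O(f^*)$. For generic inputs, this confirms the expectation of Zhang et al. (2024) that LLR is necessary for local recovery.

**Lemma 2 (sufficient condition).** *Let $A\subset\mathcal M$ be an affine subspace, and let $V$ be the orthogonal complement of its direction space. Call a pair $(a,\lambda)\in A\times\mathbb R^n$ positive if*
$$
\lambda^{\mathsf T}D^2F(a)[v,v]>0\quad\text{for all nonzero }v\in V\cap\ker DF(a).
$$

*(i) The positive pairs form an open subset of $A\times\mathbb R^n$.*

*(ii) Suppose $a\mapsto\lambda_a$ is continuous on a neighborhood of $a_0$ in $A$ and satisfies $\lambda_a^{\mathsf T}DF(a)=0$ there. If $(a_0,\lambda_{a_0})$ is positive, then for some $C_0$,*
$$
\operatorname{dist}(\theta,A)^2\le C_0\|F(\theta)\|\quad\text{for all }\theta\text{ near }a_0. \tag{2}
$$
*In particular, $a_0$ is a local recovery point.*

*Proof.* (i) Take a convergent sequence of nonpositive pairs, each with a unit vector violating the condition. A subsequential limit of these vectors violates the condition for the limiting pair.

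(ii) If (2) fails, there are points $\theta_t=a_t+\tau_tv_t\to a_0$ with $a_t\in A$, $\tau_t>0$, unit vectors $v_t\in V$, and $F(\theta_t)=o(\tau_t^2)$. We may assume $v_t\to v$. Since $F(a_t)=0$,
$$
F(\theta_t)=\tau_tDF(a_t)v_t+\tfrac12\tau_t^2D^2F(a_t)[v_t,v_t]+O(\tau_t^3).
$$
Dividing by $\tau_t$ and passing to the limit gives $DF(a_0)v=0$. Pairing with $\lambda_{a_t}$ and dividing by $\tau_t^2$ gives $\lambda_{a_0}^{\mathsf T}D^2F(a_0)[v,v]=0$. This contradicts positivity. ∎

## 4. Model ranks on the target set of a DNN

### 4.1 DNNs and classes of neurons

From now on $\sigma=\tanh$, $L\ge2$, and $f^*$ is nonconstant. The network has widths $m_0=d,m_1,\dots,m_{L-1},m_L=1$ and is defined by
$$
h^{[0]}=x,\qquad z^{[l]}=W^{[l]}h^{[l-1]}+b^{[l]},\qquad h^{[l]}=\sigma(z^{[l]}),\qquad f_\theta=z^{[L]}.
$$
We set $\beta=1$ for networks with biases, and $\beta=0$ when all biases are fixed at zero. In the latter case every neuron is odd in $x$, so constant neurons vanish.

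Neurons are always regarded as functions of $x$. The same applies to the backpropagated sensitivities
$$
g^{[L]}=1,\qquad G^{[l]}_i=\sum_jW^{[l+1]}_{ji}g^{[l+1]}_j,\qquad g^{[l]}_i=\sigma'(z_i^{[l]})\,G_i^{[l]}.
$$
We omit layer indices when they are clear. Put
$$
B_l=\operatorname{span}\{g_i^{[l]}\}_i,\qquad p_l=\dim B_l,\qquad H_l=\operatorname{span}\{h_i^{[l]}\}_i+\beta\mathbb R .
$$
For function spaces $E$ and $E'$, let $EE'$ denote the span of their products. The chain rule gives
$$
T_\theta=\sum_{l=1}^LB_lH_{l-1}. \tag{3}
$$

In each hidden layer, we group the nonconstant neurons into *classes*, according to equality of their preactivations up to sign. For a class $C$, choose $z_C$ and signs $\varepsilon_i$ such that $z_i=\varepsilon_iz_C$ for $i\in C$. The constant neurons, if any, form one further class. Let $q_l$ be the number of nonconstant classes in layer $l$, and let $q_0=d$.

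### 4.2 Theoretical preparation

Let $\mathbb K_l$ be the field generated over $\mathbb R$ by the inputs and the neurons $h_i^{[j]}$ with $j\le l$. We use the following theorem of Ax (1971).

*If $y_1,\dots,y_r\in\mathbb C[[x_1,\dots,x_d]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then the transcendence degree of $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ over $\mathbb C$ is at least $r+\operatorname{rank}(\partial y_i/\partial x_j)$.*

**Proposition 2 (independence over earlier layers).** *For every parameter and every hidden layer $l$, the functions*
$$
1,\quad\sigma(z_C),\quad\sigma'(z_C),\quad\sigma''(z_C)\qquad(C\text{ a nonconstant class of layer }l) \tag{4}
$$
*are linearly independent over $\mathbb K_{l-1}$. So are the products $u_lu_{l+1}\cdots u_{L-1}$, where each $u_j$ ranges over the list (4) for layer $j$.*

*Proof.* The second assertion follows from the first by comparing coefficients one layer at a time, starting with layer $L-1$. Since $\sigma'=1-\sigma^2$ and $\sigma''=2\sigma^3-2\sigma$, it suffices to prove that $1$ and the powers $\sigma(z_C)^t$, $t\ge1$, are independent over $\mathbb K_{l-1}$. We use induction on $l$.

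For $1\le j\le l$, let $\mathcal Y_j$ be a $\mathbb Z$-basis of the additive group generated by the functions $2(z_i^{[j]}-z_i^{[j]}(0))$. Let $\mathcal Y_0$ be a basis of a complement of $\operatorname{span}_{\mathbb R}\mathcal Y_1$ in the space of linear forms.

The combined family $\mathcal Y=(\mathcal Y_0,\dots,\mathcal Y_l)$ is independent over $\mathbb Q$. Indeed, consider a nontrivial relation, and let $j$ be the largest index involved. The choice of $\mathcal Y_0$ forces $j\ge2$. The part coming from $\mathcal Y_j$ is a nonconstant real combination of $1$ and the neurons of layer $j-1$. By induction it lies outside $\mathbb K_{j-2}$, whereas all other parts lie in $\mathbb K_{j-2}$. This is impossible.

The Jacobian of $\mathcal Y$ has rank $d$. Every neuron of layer $j$ is a rational function of $e^{\mathcal Y_j}$, so
$$
\mathcal Y\subset\mathbb K_{l-1}\subset\mathbb K:=\mathbb C(x,e^{\mathcal Y_1},\dots,e^{\mathcal Y_{l-1}}).
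$$
By Ax's theorem, $\mathbb C(x,e^{\mathcal Y})$ has transcendence degree at least $d+|\mathcal Y|$. Its generators are therefore algebraically independent. In particular, the components of $u=e^{\mathcal Y_l}$ are independent variables over $\mathbb K$.

We can write
$$
\sigma(z_C)=1-\frac{2}{1+\omega_Cu^{\nu_C}},\qquad\omega_C=e^{2z_C(0)}>0,
$$
where $\nu_C$ is a nonzero integer vector. Suppose that $\sum_CP_C(\sigma(z_C))\in\mathbb K$, where the $P_C$ are polynomials over $\mathbb K$ without constant terms, not all zero.

Choose an integer vector $w$ orthogonal to none of the nonzero vectors among $\nu_C$ and $\nu_C\pm\nu_D$. After changing the signs of the $z_C$ as necessary, we have $j_C:=\langle\nu_C,w\rangle>0$. The pairs $(j_C,\omega_C)$ are distinct because the classes are distinct. Substituting $u_i=t^{w_i}$ gives an identity in $\mathbb K(t)$ with denominators $1+\omega_Ct^{j_C}$.

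Among the classes with $P_C\ne0$, take one with the largest $j_C$. Its term has a pole at $t_0=\omega_C^{-1/j_C}e^{\mathrm i\pi/j_C}$. For any other such class $D$, the number $\omega_Dt_0^{j_D}$ has argument $\pi j_D/j_C\in(0,\pi]$. It could equal $-1$ only if $(j_D,\omega_D)=(j_C,\omega_C)$. Thus no other term has a pole at $t_0$, a contradiction. ∎

**Corollary 1 (model rank of a DNN).** *Let $B_{l,C}=\operatorname{span}\{g_i:i\in C\}$. Then $B_l=\bigoplus_CB_{l,C}$ for every hidden layer, and*
$$
\operatorname{rank}(\theta)\ge\sum_{l=1}^Lp_lq_{l-1}. \tag{5}
$$
*If no hidden neuron is constant, multiplication gives an isomorphism $\bigoplus_lB_l\otimes H_{l-1}\to T_\theta$, so that*
$$
\operatorname{rank}(\theta)=\sum_{l=1}^Lp_l(q_{l-1}+\beta). \tag{6}
$$

*Proof.* By Proposition 2, the products $u_0u_1\cdots u_{L-1}$ are independent over $\mathbb R$, where $u_0$ is $1$ or an input coordinate. Elements of $B_l$ involve only products with $u_j=1$ for $j<l$, and with $u_j$ equal to $1$ or to some $\sigma'(z_D)$ for $j\ge l$. For $B_{l,C}$, the factor $u_l$ is $\sigma'(z_C)$, or $1$ if $C$ is the constant class. This proves the direct sum decomposition.

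Multiply a basis of $B_l$ by the $q_{l-1}$ functions $\sigma(z_C)$ of layer $l-1$, or by the input coordinates if $l=1$. The resulting functions are independent. Different values of $l$ involve disjoint sets of products, since $l-1$ is the first position whose factor is not $1$. With (3), this gives (5).

If no hidden neuron is constant, the products in $B_lH_{l-1}$ have a factor $\sigma'$ exactly in the positions $j\ge l$. These sets are again disjoint, which gives the isomorphism. ∎

### 4.3 Redistribution of weights

Call a network *minimal* if it has no constant hidden neuron, all its classes are singletons, and every hidden neuron has a nonzero outgoing weight. Any representation of $f^*$ can be made minimal by repeatedly absorbing constant neurons into biases, merging classes, and deleting neurons without outgoing weights.

Fix a minimal representation, called the *teacher*, and mark its quantities with a star. Denote its widths by $k_0=d,k_1,\dots,k_L=1$, and put $\kappa_l=k_l+\beta$.

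The sensitivities $g^*_{l,1},\dots,g^*_{l,k_l}$ are independent in every layer. Indeed, their independence in layer $l+1$ gives $G^*_{l,j}\ne0$ for all $j$, and Corollary 1 then gives their independence in layer $l$.

**Lemma 3 (every representation contains the teacher).** *Let $\theta\in\mathcal M$. For each hidden teacher neuron $(l,j)$, layer $l$ of $\theta$ has a class $C$ for which we may take $z_C=z^*_{l,j}$. Moreover, $\sum_{i\in C}\varepsilon_ig_i=g^*_{l,j}$.*

*Proof.* Place the two networks side by side and subtract their outputs. The joint network computes zero. For each of its nonconstant classes, put $\gamma_C=\sum_{i\in C}\varepsilon_ig_i$.

For a preactivation $z$ of the next layer, let $[z]_C$ be the coefficient of $\sigma(z_C)$ in $z$. By Proposition 2 it depends only on the function $z$, and it vanishes if $z$ is constant. Backpropagation gives
$$\gamma_C=\sigma'(z_C)\sum_{i'}[z_{i'}]_C\,g_{i'} .$$
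In the last hidden layer this is zero, because the output is zero. In earlier layers it equals $\sigma'(z_C)\sum_D[z_D]_C\gamma_D$, summed over the nonconstant classes of the next layer. By downward induction, every $\gamma_C$ vanishes.

The class containing the teacher neuron $(l,j)$ contains no other teacher neuron, and this neuron contributes $-g^*_{l,j}\ne0$ to $\gamma_C$. Both assertions follow. ∎

We call these classes *teacher classes*. The lemma shows that the widths $k_l$ depend only on $f^*$. It also gives $B_l\supset B_l^*$ and $H_l\supset H^*_l$, and hence $T_\theta\supset T^*$, for every $\theta\in\mathcal M$. Padding the teacher with zeros attains $T^*$, so
$$
O(f^*)=\dim T^*=\sum_{l=1}^Lk_l\kappa_{l-1}. \tag{7}
$$
The second equality is the full-rank theorem of Grohs and Trödler (2026).

For $\theta\in\mathcal M$, let $A(\theta)$ be the set of parameters having the same preactivation functions as $\theta$ in all layers. It is defined by the linear equations $W^{[l]}h^{[l-1]}+b^{[l]}=z^{[l]}$, with $h$ and $z$ fixed. Thus $A(\theta)$ is an affine subspace of $\mathcal M$. The classes are the same at all its points, but the sensitivities vary.

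**Lemma 4 (redistribution).** *Let $\delta_C=1$ if $C$ is nonconstant and is not a teacher class, and let $\delta_C=0$ otherwise. On a dense subset of $A(\theta)$, every class of every hidden layer satisfies*
$$
\dim B_{l,C}\ge\min\{|C|-\delta_C,\;p_{l+1}\}.
$$

*Proof.* Start at any point of $A(\theta)$ and treat $l=L-1,\dots,1$ in turn. At step $l$ we make an arbitrarily small change of $(W^{[l+1]},b^{[l+1]})$ within $A(\theta)$. This leaves $g^{[j]}$ unchanged for $j\ge l+1$, so earlier steps are unaffected.

The dimension of $B_{l,C}$ is that of $\operatorname{span}\{G_i:i\in C\}\subset B_{l+1}$. The linear map taking the $i$-th column of $W^{[l+1]}$ to $G_i$ is onto $B_{l+1}$.

If $C$ is nonconstant, we can change its columns freely as long as their signed sum is preserved. Hence we can make any small change of $(G_i)_{i\in C}$ that preserves $\sum_i\varepsilon_iG_i$. The span of the $G_i$ is generated by this fixed sum and by $|C|-1$ free vectors. A generic choice gives dimension at least $\min\{|C|-1,p_{l+1}\}$. For a teacher class, the fixed sum is nonzero by Lemma 3, and a generic choice gives $\min\{|C|,p_{l+1}\}$.

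For the constant class, all columns are free. Their changes are absorbed by the bias if $\beta=1$, and do not affect the preactivations if $\beta=0$. ∎

**Corollary 2 (growth of the rank across layers).** *Everywhere on $\mathcal M$ we have $p_l\ge k_l$ and $q_l\ge k_l$. On a dense subset of $\mathcal M$, every hidden layer also satisfies*
$$
p_l\ge p_{l+1}+k_l-1\qquad\text{or}\qquad p_l\ge m_l-(q_l-k_l). \tag{8}
$$

*Proof.* By Lemma 3 there are $k_l$ teacher classes, each with $\dim B_{l,C}\ge1$. The points supplied by Lemma 4 are dense in $\mathcal M$, since $\theta\in A(\theta)$. Consider one of them. If some class has $\dim B_{l,C}=p_{l+1}$, at least $k_l-1$ other classes contribute to $p_l$, and the first inequality holds. Otherwise every class has $\dim B_{l,C}\ge|C|-\delta_C$, and summation gives the second. ∎

## 5. Sample sizes near condensed solutions

We now study the parameters produced by the splitting embeddings of Zhang et al. (2021).

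**Definition 3 (splitting point).** Replace each hidden teacher neuron $(l,j)$ by a set $C_{l,j}$ of $c_{l,j}\ge1$ copies, where $\sum_jc_{l,j}=m_l$. Choose ratios $\alpha_i>0$ summing to one on each $C_{l,j}$. Treat the inputs and the output as singletons with ratio one. The *splitting point* $\theta^\circ\in\mathcal M$ is given by
$$
W^{[l]}_{i'i}=\alpha_iW^{*[l]}_{j'j},\qquad b^{[l]}_{i'}=b^{*[l]}_{j'}\qquad(i'\in C_{l,j'},\ i\in C_{l-1,j}).
$$
We say that $(l,j)$ is *split* if $c_{l,j}>1$.

Define
$$
\bar p_L=1,\qquad\bar p_l=\sum_{j=1}^{k_l}\min\{c_{l,j},\bar p_{l+1}\},\qquad r=\sum_{l=1}^L\kappa_{l-1}\bar p_l .
$$
Let $\hat r\ge r$ be the number obtained in the same way after replacing every $c_{l,j}>1$ by $\infty$. Finally, put
$$
e_1=\sum_{(l,j)\text{ split}}\binom{\kappa_{l-1}+1}{2},\qquad e_2=\sum_{(l,j)\text{ split}}\kappa_{l-1}k_{l+1}.
$$

**Theorem 2 (local recovery near a splitting point).**

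*(i) If $n\ge\hat r+e_1$, then $\theta^\circ$ is a local recovery point for a.e. $X$. Moreover, for each compact $\Omega\subset\mathbb R^d$ there is a constant $C_1$ such that $\sup_\Omega|f_\theta-f^*|\le C_1\|F(\theta)\|$ near $\theta^\circ$.*

*(ii) If $n\ge r+e_1+e_2$, then for a.e. $X$ every neighborhood of $\theta^\circ$ contains a local recovery point.*

*(iii) There is a neighborhood of $\theta^\circ$ that, for $n<r$ and a.e. $X$, contains no local recovery point.*

*Proof.* Put $A=A(\theta^\circ)$, and let $V$ be as in Lemma 2.

**Step 1: tangent spaces along $A$.** On $A$, the classes are the sets $C_{l,j}$, and $H_l=H_l^*$ has dimension $\kappa_l$. We have $\dim B_{l,C_{l,j}}\le\min\{c_{l,j},p_{l+1}\}$, with equality on a dense set by Lemma 4. By (6), the model rank on $A$ is at most $r$, and equals $r$ on a dense set. This set is relatively open, since rank is lower semicontinuous.

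Define $\hat B_L=\mathbb R$ and
$$
\hat B_l=\sum_{j:\,c_{l,j}=1}\mathbb R\,g^*_{l,j}+\sum_{j:\,c_{l,j}>1}\sigma'(z^*_{l,j})\hat B_{l+1},\qquad\hat T=\sum_{l=1}^L\hat B_lH_{l-1}.
$$
Then $\dim\hat T\le\hat r$. Lemma 3 and downward induction give $B^*_l\subset B_l(a)\subset\hat B_l$ for every $a\in A$. Hence $T^*\subset T_a\subset\hat T$. Define also
$$
Y=\sum_{(l,j)\text{ split}}\sigma'(z^*_{l,j})B^*_{l+1}H_{l-1},\qquad
Q=\sum_{(l,j)\text{ split}}G^*_{l,j}\,\sigma''(z^*_{l,j})\,H_{l-1}H_{l-1}.
$$
We have $Y\subset\hat T$, $\dim Y\le e_2$ and $\dim Q\le e_1$.

**Step 2: the second derivative at $\theta^\circ$.** Downward induction gives $G_i=\alpha_iG^*_{l,j}$ and $g_i=\alpha_ig^*_{l,j}$ for $i\in C_{l,j}$. In particular, $T_{\theta^\circ}=T^*$.

Let $v=(\dot W^{[l]},\dot b^{[l]})_l$, and let dots denote derivatives along the line $\theta^\circ+tv$ at $t=0$. Put
$$\xi^{[l]}=\dot W^{[l]}h^{[l-1]}+\dot b^{[l]} .$$
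Its components lie in $H_{l-1}$, and $v$ is parallel to $A$ exactly when all $\xi^{[l]}$ vanish. The first derivative of the output is
$$
\dot f=\sum_{l=1}^L\sum_jg^*_{l,j}\sum_{i\in C_{l,j}}\alpha_i\xi_i .
$$

Suppose that $\dot f\equiv0$. Corollary 1, applied to the teacher, gives $\sum_{i\in C_{l,j}}\alpha_i\xi_i=0$ for all $(l,j)$. In particular, $\xi_i=0$ outside the split classes.

We also have $\dot z_i=\xi_i$ for every neuron. This is clear in the first layer. If it holds in layer $l$, then for $i'\in C_{l+1,j'}$,
$$
\dot z_{i'}-\xi_{i'}=\sum_jW^{*[l+1]}_{j'j}\sigma'(z^*_{l,j})\sum_{i\in C_{l,j}}\alpha_i\xi_i=0 .
$$

The second derivatives satisfy
$$
\ddot z^{[1]}=0,\qquad\ddot z^{[l+1]}=2\dot W^{[l+1]}\dot h^{[l]}+W^{[l+1]}\ddot h^{[l]},\qquad\ddot h_i=\sigma''(z_i)\dot z_i^2+\sigma'(z_i)\ddot z_i .
$$
Pairing the middle equation with $g^{[l+1]}$ and telescoping over $l$ yields
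$$
\ddot f=\sum_{l=1}^{L-1}\sum_iG_i^{[l]}\sigma''(z_i^{[l]})\big(\dot z_i^{[l]}\big)^2+2\sum_{l=1}^{L-1}\sum_{i',i}g_{i'}^{[l+1]}\dot W^{[l+1]}_{i'i}\sigma'(z_i^{[l]})\dot z_i^{[l]}.
$$
The last sum belongs to $Y$. Thus $\dot f\equiv0$ implies
$$
\ddot f\in\sum_{(l,j)\text{ split}}G^*_{l,j}\sigma''(z^*_{l,j})\sum_{i\in C_{l,j}}\alpha_i\xi_i^2\;+\;Y. \tag{9}
$$

**Step 3: a functional that is positive on (9).** We claim that a relation
$$
\sum_{(l,j)\text{ split}}G^*_{l,j}\sigma''(z^*_{l,j})\,\psi_{l,j}\in\hat T,\qquad\psi_{l,j}\in H_{l-1}H_{l-1},
$$
forces every $\psi_{l,j}$ to vanish.

Otherwise, take the largest $l$ for which some $\psi_{l,j}\ne0$. Expand the relation over $\mathbb K_{l-1}$ in the products $u_l\cdots u_{L-1}$ of Proposition 2. The elements of $\hat T$ and the terms from earlier layers involve no factor $\sigma''$ in position $l$. Hence the factor $u_l=\sigma''(z^*_{l,j})$ occurs only in the term $(l,j)$. It occurs there with a nonzero coefficient, because $G^*_{l,j}\neq0$ and $0\ne\psi_{l,j}\in\mathbb K_{l-1}$. This contradicts Proposition 2.

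We can therefore define a linear functional $\Lambda$ on $\hat T\oplus Q$ by
$$
\Lambda|_{\hat T}=0,\qquad\Lambda\big(G^*_{l,j}\sigma''(z^*_{l,j})\psi\big)=\int_{[0,1]^d}\psi(x)\,dx .
$$
If $0\ne v\in V$, some $\xi_i$ is a nonzero analytic function. By (9),
$$
0\ne v\in V\ \text{ and }\ \dot f\equiv0\quad\Longrightarrow\quad\ddot f\in Y+Q\ \text{ and }\ \Lambda(\ddot f)=\sum_i\alpha_i\int_{[0,1]^d}\xi_i^2>0. \tag{10}
$$

**Step 4: proof of (i).** For a.e. $X$, evaluation is injective on $\hat T+Q$. Hence there is $\lambda\in\mathbb R^n$ such that $\Lambda(\phi)=\sum_s\lambda_s\phi(x_s)$ on this space. Since $T_a\subset\hat T$, we have $\lambda^{\mathsf T}DF(a)=0$ for all $a\in A$.

If $DF(\theta^\circ)v=0$, injectivity gives $\dot f\equiv0$. So $(\theta^\circ,\lambda)$ is positive by (10), and Lemma 2 gives (2) and local recovery.

For the error bound, write $\theta=a+v$ with $a\in A$ and $v\in V$. Then $f_\theta-f^*=Df_a[v]+O(\|v\|^2)$, uniformly on $\Omega$ and on the samples. On the fixed space $\hat T$, the supremum over $\Omega$ is bounded by a multiple of the norm of the sampled values. Hence $\sup_\Omega|f_\theta-f^*|=O(\|F(\theta)\|+\|v\|^2)$, and (2) completes the argument.

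**Step 5: proof of (ii).** Choose points $a_t\to\theta^\circ$ in $A$ with model rank $r$. After passing to a subsequence, $T_{a_t}$ converges to some $T_\infty$ in the Grassmannian of $r$-dimensional subspaces of $\hat T$. The limit contains $T^*$, and these choices do not depend on $X$.

For a.e. $X$, evaluation is injective on $E=T_\infty+Y+Q$, since $\dim E\le n$. Choose $\lambda$ representing $\Lambda$ on $E$. As in Step 4, the pair $(\theta^\circ,\lambda)$ is positive.

For an $r$-dimensional subspace $T\subset\hat T$, let $\lambda(T)$ be the projection of $\lambda$ onto the orthogonal complement of the sampled values of $T$. Evaluation is injective on every $T$ near $T_\infty$, so $\lambda(T)$ is continuous there. Moreover, $\lambda(T_\infty)=\lambda$. By Lemma 2(i), the pair $(a_t,\lambda(T_{a_t}))$ is positive for all large $t$.

Fix such a $t$, large enough that $T_{a_t}$ lies in this neighborhood of $T_\infty$. The model rank is constant near $a_t$ in $A$, so $\lambda_a=\lambda(T_a)$ is continuous there. It satisfies $\lambda_a^{\mathsf T}DF(a)=0$ by construction. Lemma 2(ii) shows that $a_t$ is a local recovery point.

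**Step 6: proof of (iii).** Apply (2) with one fixed dataset supplied by (i). It shows that $\mathcal M\cap U\subset A$ for some open neighborhood $U$ of $\theta^\circ$. By Step 1, points of rank $r$ are dense in $\mathcal M\cap U$. The claim follows from Theorem 1. ∎

**Corollary 3 (even splitting).** *Suppose $k_0=\dots=k_{L-1}=k\ge2$, and every hidden neuron has $m/k\ge2$ copies. Then parts (ii) and (iii) of Theorem 2 hold with*
$$
r=(k+\beta)\sum_{t=0}^{L-1}\min\{m,k^t\},\qquad e_1+e_2\le2Lk(k+1)^2 .
$$

*Proof.* The recursion becomes $\bar p_l=\min\{m,k\bar p_{l+1}\}$. Each split neuron contributes at most $\binom{k+2}2+k(k+1)\le2(k+1)^2$ to $e_1+e_2$. ∎

Since $T_{\theta^\circ}=T^*$, LLR holds at these points with $O(Lk^2)$ samples. Once $m\ge k^{L-1}$, local recovery near the same points needs more than $k^L$ samples.

## 6. Local recovery sample sizes for DNNs

We now optimize over the whole target set. The upper bounds come from placing all the spare neurons of a layer on a single teacher neuron. The lower bounds cover all other arrangements, including those with constant, unused or mutually cancelling neurons.

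Put $N=k_0+\dots+k_{L-1}$, and define
$$
\pi_l=1+\sum_{j=l}^{L-1}(k_j-1),\qquad\rho=\sum_{l=1}^Lk_{l-1}\pi_l .
$$
Exchanging the order of summation gives
$$
\rho=\sum_{l=1}^Lk_{l-1}k_l+\sum_{l=2}^{L-1}(k_l-1)(k_0+\dots+k_{l-2}). \tag{11}
$$
The first sum counts the weights of the teacher. The second counts skip connections from all earlier nonadjacent layers into all but one neuron of each hidden layer.

**Theorem 3 (arbitrary targets).** *Let $f^*$ be a nonconstant function with teacher widths $k_0,\dots,k_L$. For all widths $m_l\ge k_l$,*
$$
n^+(f^*)\le\sum_{l=1}^L\kappa_{l-1}\pi_l+\sum_{l=0}^{L-2}\binom{\kappa_l+1}2\le\binom{N+\beta L+1}{2},
$$
*and*
$$
n^-(f^*)\ge\min\{\rho,m_1,\dots,m_{L-1}\}.
$$
*In particular, for a network without biases whose hidden widths are all at least $\rho$,*
$$
\rho\le n^-(f^*)\le n^+(f^*)\le\rho+\sum_{l=0}^{L-2}\binom{k_l+1}2 .
$$

*Proof.* Take $c_{l,1}=m_l-k_l+1$, and $c_{l,j}=1$ for $j>1$. The sequence defining $\hat r$ increases by at most $k_l-1$ on passing from layer $l+1$ to layer $l$, so its $l$-th term is at most $\pi_l$. Theorem 2(i) gives the first upper bound.

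For the second, note that $\pi_L=1$ and $\pi_l\le\kappa_l+\dots+\kappa_{L-1}$ for $l<L$. The first bound is therefore at most
$$
\sum_{0\le i<j\le L-1}\kappa_i\kappa_j+\sum_{l=0}^{L-1}\binom{\kappa_l+1}2=\binom{N+\beta L+1}2 .
$$

For the lower bound, consider a point in the dense set of Corollary 2. If the first alternative of (8) holds in every hidden layer, then $p_l\ge\pi_l$ for all $l$, and (5) gives rank at least $\rho$. Otherwise $p_l+q_l\ge m_l$ for some hidden layer $l$. In that case (5) gives rank at least $p_lq_{l-1}+p_{l+1}q_l\ge m_l$. Now apply Theorem 1. ∎

For a teacher of constant width, we can describe the entire transition from narrow to wide networks.

**Theorem 4 (dependence on the width).** *Suppose $k_0=\dots=k_{L-1}=k\ge2$ and $m_1=\dots=m_{L-1}=m\ge k$. Put*
$$\Gamma=\sum_{t=0}^{L-1}\min\{m,\,1+t(k-1)\}.$$
*Then*
$$
(k-1)\Gamma\le n^-(f^*)\le n^+(f^*)\le(k+\beta)\Gamma+2L(k+1)^2. \tag{12}
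$$
*With $N=Lk$ and $\mu=\min\{m,N\}$, both sample sizes lie between $N\mu/16$ and $6N\mu$. Moreover,*
$$
n^\pm(f^*)=\Big(N\mu-\frac{\mu^2}2\Big)\Big(1+O\Big(\frac1k+\frac1L+\frac km\Big)\Big), \tag{13}
$$
*with an absolute implied constant.*

*Proof.* **Upper bound.** Use the same splitting as in Theorem 3. Then
$$\bar p_l=k-1+\min\{m-k+1,\bar p_{l+1}\}=\min\{m,\bar p_{l+1}+k-1\},$$
so $r=(k+\beta)\Gamma$. At most one neuron per layer is split, so $e_1+e_2\le2L(k+1)^2$. Apply Theorem 2(ii).

**Lower bound.** By Theorem 1, it suffices to bound the rank at points satisfying (8). Put $s=k-1$, and define
$$
S_l=s\sum_{j=1}^lp_j+\sum_{j=1}^{l-1}(q_j-k)p_{j+1},\qquad\varphi_l(y)=\sum_{t=0}^{l-1}\min\{m,y+ts\}.
$$
The function $\varphi_l$ is concave and nondecreasing. We prove by induction that $S_l\ge s\varphi_l(p_l)$ for $1\le l\le L-1$. The case $l=1$ is immediate.

For the step from $l$ to $l+1\le L-1$, write $p=p_{l+1}$ and $p'=p_l$. Both are at least $k>s$. We have
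$$S_{l+1}=S_l+sp+(q_l-k)p,\qquad\varphi_{l+1}(p)\le p+\varphi_l(p+s).$$
It is therefore enough to show that
$$
s\,[\varphi_l(p+s)-\varphi_l(p')]\le(q_l-k)p. \tag{14}
$$
If $p'\ge p+s$, the left side is nonpositive. Otherwise (8) gives $m-p'\le q_l-k$. Monotonicity, concavity and telescoping then yield
$$
\begin{aligned}
\varphi_l(p+s)-\varphi_l(p')&\le\varphi_l(p'+p)-\varphi_l(p')\le\frac ps\,[\varphi_l(p'+s)-\varphi_l(p')]\\
&=\frac ps\,[\min\{m,p'+ls\}-\min\{m,p'\}]\le\frac ps\,(q_l-k).
\end{aligned}
$$
This proves (14). Finally, (5) gives
$$
\operatorname{rank}(\theta)\ge k\sum_{l=1}^Lp_l+\sum_{l=1}^{L-1}(q_l-k)p_{l+1}\ge s+S_{L-1}\ge s+s\varphi_{L-1}(k)=s\Gamma .
$$

**Evaluation of $\Gamma$.** Let $\Gamma_0=\sum_{t=0}^{L-1}\min\{m,tk\}$. Then
$$(1-1/k)\Gamma_0\le\Gamma\le\Gamma_0+1 .$$
Since $\min\{m,tk\}\ge t\mu/L$, we have $\Gamma_0\ge L\mu/4$. Also $\Gamma\le L\mu$ and $k\le\mu$. Substituting in (12) gives the bounds $N\mu/16$ and $6N\mu$.

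The quantity $k\Gamma_0$ is a Riemann sum for
$$\int_0^N\min\{m,y\}\,dy=N\mu-\mu^2/2,$$
with error at most $k\mu=N\mu/L$. This integral is at least $N\mu/2$, and $Lk^2=N\mu\max\{k/m,1/L\}$. Thus (12) implies (13). ∎

Table 1 compares the different sample sizes.

| Quantity | Leading term at width $m$ | As $m\to\infty$ |
|---|---|---|
| Optimistic sample size, Eq. (7) | $Lk^2$ | $Lk^2$ |
| Local recovery at the best point (Theorem 4) | $k\sum_{t=0}^{L-1}\min\{m,tk\}$ | $L^2k^2/2$ |
| Local recovery near an even splitting (Corollary 3) | $k\sum_{t=0}^{L-1}\min\{m,k^t\}$ | $k^L$ |
| Number of trained parameters | $Lm^2$ | unbounded |

*Table 1. Leading terms for a teacher of depth $L$ and width $k$, when $k$, $L$ and $m/k$ are large. The third row has an additional error of $O(Lk^3)$.*

**The cost of width.** Zhang et al. (2024) found that, for LLR, extra neurons cost no samples while extra connections do. For local recovery in deep networks, the two are related. By (11), sufficiently many extra neurons cost about as much as adding all skip connections to the teacher, and by Theorem 3 further widening costs essentially nothing more. For constant teacher width $k\ge2$ and large $m$, local recovery exceeds the optimistic sample size by a factor of order $L$.

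The upper bounds also have a consequence for training from random initialization.

**Corollary 4 (recovery from random initialization).** *Let $n\ge n^+(f^*)$, and draw initializations from an everywhere positive density. For a.e. $X$, gradient flow recovers $f^*$ with positive probability.*

*Consider also a sequence of independent runs, and one further input drawn independently from a density. Almost surely, some run converges to a function that agrees with $f^*$ at this input, and every such run recovers $f^*$.*

*Proof.* Proposition 1 gives a nonempty open set of successful initializations, so almost surely some run succeeds. Any limit different from $f^*$ agrees with $f^*$ only on a null set, by analyticity. The further input almost surely avoids these countably many null sets. ∎

## 7. Conclusion

Deep tanh networks have a nonlinear local recovery guarantee at overparameterization, with a sample size bounded independently of their width. For targets of constant width, this sample size follows (1). It exceeds the optimistic estimate because redistributing weights among redundant neurons raises the model rank without changing the function. The arrangement of these neurons matters: at large width, concentrating them on one teacher neuron per layer gives a sample size quadratic in the depth, while spreading them evenly gives an exponential one.

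Three questions remain open.

(i) Our lower bounds concern generic inputs and recovery from a whole neighborhood. They do not exclude that, below $n^-$, some trajectories reach points of the target set that are not local recovery points. Can this happen with positive probability at large width?

(ii) Corollary 4 gives no quantitative success probability. Which arrangement of redundant neurons does training from small initialization select?

(iii) The additional tangent directions arise from nonparallel outgoing weights of duplicated neurons. Can a regularizer that aligns these weights remove the factor of $L$?
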